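# How Many Task Families Does CMW-Net Need? Graph Colouring and Class-Aware Sample Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** CMW-Net sorts the classes of a biased training set into $K$ task families and learns one loss-to-weight curve per family, with $K=3$ chosen empirically. We determine how many families are needed to correct label noise in which wrong labels may outnumber right ones, for population training of an unconstrained classifier. When the curves may change during training, we characterize the successful family assignments for every transition matrix. When the curves are frozen, we do so for all pairwise noise, both for gradient flow and for exact risk minimization. For flip rates above one half, the answers are three classical parameters of the flip graph. Changing curves need its chromatic number, and frozen curves need its oriented chromatic number. Frozen curves with no misclassifying local minimum need the number of vertices on its longest directed path. In particular, suppose each class is flipped to one other class. Then three changing curves always suffice, and five frozen curves suffice unless two classes are swapped. Both numbers are optimal, and neither depends on the number of classes.

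## 1 Introduction

A common defence against corrupted labels is to scale the gradient of each sample by a function of its current loss. MW-Net [2] learns one such function from data. CMW-Net, introduced by Shu, Yuan, Meng and Xu [1], learns several. It clusters the classes into task families and gives each family its own curve.

The gain is largest when wrong labels are in the majority. On CIFAR-10 with 20% asymmetric noise, the accuracies reported in [1] for MW-Net and CMW-Net are 92.7% and 93.0%. With 80% noise they are 58.3% and 87.5%.

### 1.1 Deficiencies of Existing Guarantees

Guarantees for robust losses assume that the clean label is the most frequent one [3], [4], [5], so they do not cover this regime. Constant class weights cover part of it. If class $i$ is usually mislabelled as $j$, then $i$ needs a larger weight than $j$. A chain of such flips therefore needs as many weights as it has classes, and a cycle cannot be corrected at all.

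### 1.2 A Colouring Insight for Task Families

CMW-Net shares a few curves among many classes, which makes it small and transferable. This raises the question we study: *how many curves are needed?*

Two classes joined by a majority flip must receive different curves, so the family assignment is a graph colouring. One might also expect the curves to be ordered by strength, as constants are. They need not be. Three curves can beat one another cyclically, and we show that every consistent pattern of pairwise wins can be realized. Curves that change during training are subject to even fewer constraints.

### 1.3 Our Contributions

1) For changing curves, we characterize the family assignments that can correct an arbitrary transition matrix (Theorem 1).

2) For frozen curves, we give the corresponding characterization for pairwise noise at arbitrary rates (Theorem 2). The curves are exactly representable by a small CMW-Net.

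3) We identify the least number of families with a graph parameter in each regime (Theorem 3) and evaluate it on the standard benchmarks.

4) We show that five fixed curves transfer across all class-conditional pair-flip patterns without swaps, at rates bounded away from one. For other patterns, freezing can raise the number of families from two to the number of classes.

5) We extend the frozen count to many competing labels, which covers partial labels (Theorem 4).

Section 2 reviews earlier work and Section 3 states the main results. Sections 4–6 treat benchmarks, transfer and partial labels. The longer proofs are in the appendices.

## 2 Related Work

**Sample weighting.** Self-paced learning [6] thresholds the loss. Meng et al. [7] observed that such weighting descends a latent objective obtained by integrating the weight, and we use that objective. Zhang et al. [8] analyse how meta-learned per-sample weights filter noise in wide networks. We know of no earlier result on the number of shared curves.

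**Class weights and costs.** Constant class weights correct binary class-conditional noise [9]. With more classes, rescaling requires the pairwise cost ratios to be consistent [10]. For convex binary losses, the decision threshold is fixed by derivatives at the decision boundary [11]. Our bound for local minima is an application of that derivative test.

**Other methods for corrupted labels.** Loss correction [12] handles any known invertible transition matrix, and Conveyance [13] builds a known flip graph into the loss. Both read the predicted probabilities of classes other than the observed label. A weighting curve sees only the loss and the family of that label.

**Colouring and control.** Oriented colouring goes back to Courcelle [14]; see the survey [15]. The graph facts used below are standard. The proof of Theorem 1 steers finitely many inputs with one control, one input at a time. This general idea comes from the control theory of neural ODEs [16], [17].

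## 3 The Number of Task Families

### 3.1 Sample Re-weighting Model

There are $C\ge3$ classes. A *case* is a pair $(i,q)$, where $i$ is the correct class of an input and $q$ is the distribution of its observed label. A *noise model* $\mathcal N$ is a set of cases. A transition matrix $T$ gives the cases $(i,T_{i\cdot})$. The *pair case* $(i,j,\rho)$, with $j\neq i$ and $0\le\rho<1$, has $q=(1-\rho)\mathbf e_i+\rho\,\mathbf e_j$.

A *scheme* consists of a family map $\kappa:[C]\to[K]$ and locally Lipschitz curves $V_1,\dots,V_K:[0,\infty)\to(0,1]$.

Inputs are equally likely. Each has its own logits $z$, prediction $p=\operatorname{softmax}(z)$ and losses $\ell_j=-\log p_j$. The classifier update of [1] does not differentiate through the weights, so its population gradient flow is

$$\dot z=\sum_j q_jV_{\kappa(j)}(\ell_j)(\mathbf e_j-p),\qquad z(0)=0. \tag{1}$$

This flow descends the risk

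$$R(p)=\sum_{j:\,q_j>0}q_j\Phi_{\kappa(j)}(\ell_j),\qquad \Phi_k(\ell)=\int_0^\ell V_k, \tag{2}$$

which we regard as a function from the closed simplex to $[0,\infty]$.

A prediction is *correct* if $p_i$ is its strictly largest coordinate. We consider four ways to correct $\mathcal N$. In each, the same curves must serve all cases.

- **(S)** A *schedule* runs (1) with finitely many schemes in succession, all with the same $\kappa$, each for a finite time. The final prediction is correct.
- **(F)** One frozen scheme is used, and the solution of (1) is correct for all large times.
- **(G)** One scheme is used, and every global minimizer of (2) is correct.
- **(L)** One scheme is used, and every local minimizer of (2) is correct.

Regime (S) models the meta-training stage of [1], in which the curves keep changing. Regime (F) models its meta-test stage. We write $K_S,K_F,K_G,K_L$ for the least number of families in each regime, or $\infty$ if no number suffices.

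### 3.2 Meta-Training: Changing Curves

**Theorem 1.** *Let $\mathcal N$ be finite and fix $\kappa$. Some schedule with family map $\kappa$ corrects $\mathcal N$ if and only if both of the following hold.*

*(a) For each $(i,q)\in\mathcal N$, we have $q_i>0$, and $q_i>q_j$ for every other class $j$ in the family of $i$.*

*(b) If $(i,q),(i',q')\in\mathcal N$ and $q'$ arises from $q$ by permuting coordinates within families, then $\kappa(i)=\kappa(i')$.*

There is no condition on the relative sizes of entries in different families. The correct label may be the rarest one observed.

For a transition matrix $T$, let $G_T$ be the graph that joins $i\ne j$ when $T_{ij}\ge T_{ii}$ or $T_{ji}\ge T_{jj}$. If the diagonal is positive, (a) says that $\kappa$ properly colours $G_T$. This gives the following.

**Corollary 1.** *If $T$ has positive diagonal and no row is a permutation of another, then $K_S=\chi(G_T)$.*

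### 3.3 Meta-Test: Frozen Curves

**Theorem 2.** *Let $\mathcal N$ be a finite set of pair cases and fix $\kappa$. The following are equivalent.*

*(i) Some scheme with family map $\kappa$ corrects $\mathcal N$ in sense (F).*

*(ii) Some scheme with family map $\kappa$ corrects $\mathcal N$ in sense (G).*

*(iii) We have $\rho+\rho'<1$ for any two cases $(i,j,\rho),(i',j',\rho')\in\mathcal N$, possibly identical, with $\kappa(i)=\kappa(j')$ and $\kappa(j)=\kappa(i')$.*

*The schemes in (i) and (ii) also correct all smaller rates. The curves in (ii) can be taken nonincreasing. Both schemes can be realized exactly by one shared ReLU layer with sigmoid outputs, using at most $5K$ hidden units for (i) and $2K(K-1)$ for (ii).*

The network of [1] has this form, with 100 hidden units. Since smaller rates are covered, the rate may vary from one input to another.

**Example.** Cyclic behaviour already occurs for hard self-paced weights. Up to a common factor, take

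$$V_1=1,\qquad V_2=2\cdot\mathbf 1[\ell\le 5/4],\qquad V_3=200\cdot\mathbf 1[\ell\le1/50],$$

and let $\rho=0.6$. A minimizer either fits both labels or gives one up entirely. The corresponding values of $5R$ are as follows.

| Correct family | Wrong family | Fit both | Give up correct label | Give up wrong label |
|---|---|---|---|---|
| 2 | 1 | **4.78** | 5 | $\infty$ |
| 3 | 2 | 31.24 | 8 | **7.5** |
| 1 | 3 | 13.41 | $\infty$ | **12** |

In the first row the minimizer gives the correct class probability $4/7$. Thus family 2 beats 1, family 3 beats 2, and family 1 beats 3, each with only 40% of the labels.

### 3.4 Three Graph Parameters

Let $D$ be a loopless digraph on $[C]$. A *swap* is a pair of opposite arcs.

- $\chi(D)$ is the chromatic number of the underlying graph.
- $\chi_o(D)$, the *oriented chromatic number*, is the least number of colours in a proper colouring in which all arcs between any two colours point the same way. It is $\infty$ if $D$ has a swap.
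- $h(D)$ is the number of vertices on a longest directed path. It is $\infty$ if $D$ has a directed cycle.

**Theorem 3.** *Let $\mathcal N$ consist of one pair case $(i,j,\rho_{ij})$ for each arc $i\to j$ of $D$, with $1/2<\rho_{ij}<1$. Then*

$$K_S=\chi(D),\qquad K_F=K_G=\chi_o(D),\qquad K_L=h(D).$$

Constant class weights attain $h(D)$. So a frozen scheme can use fewer families than constant weights only by having misclassifying local minima. The equality $K_F=K_G$ shows that making gradient flow avoid those minima costs no extra families.

## 4 Task Families for Benchmark Noise

In the usual asymmetric noise, each class is flipped to at most one other class.

**Corollary 2.** *In Theorem 3, suppose that all out-degrees are at most one.*

*(i) $K_S\le3$, with equality exactly when $D$ has an odd cycle.*

*(ii) If $D$ has no swap, then $K_F=K_G\le5$, with equality exactly when $D$ has a 5-cycle.*

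*(iii) Three frozen curves suffice in sense (F) or (G) exactly when every cycle length is divisible by three.*

*Proof.* Each component consists of in-trees attached to a sink or to one directed cycle. This gives (i).

An oriented colouring is a homomorphism to a digraph $H$ without loops or swaps. Suppose every vertex of $H$ has an in-neighbour. Then $D$ maps to $H$ exactly when $H$ has a closed walk of each cycle length of $D$, because the map extends backwards along the trees.

The tournament on $\mathbb Z_5$ with arcs $k\to k+1$ and $k\to k+2$ has closed walks of all lengths at least three. A directed 4-cycle with one chord has all these lengths except five. A directed 5-cycle needs five colours, since any two of its vertices are joined by a directed path with at most two arcs. This gives (ii).

On three vertices, the only possible target with a closed walk is the directed triangle. This gives (iii). ∎

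At rates above one half we obtain the following values. The CIFAR patterns are those of Patrini et al. [12].

| Flip pattern | $K_S$ | $K_F=K_G$ | $K_L$ |
|---|---|---|---|
| Chain $1\to2\to\dots\to C$ | 2 | 3 | $C$ |
| CIFAR-10: three disjoint arcs and one swap | 2 | $\infty$ | $\infty$ |
| CIFAR-100: twenty 5-cycles | 3 | 5 | $\infty$ |

These values allow any family map, whereas [1] derives the map from class sizes. With balanced clean classes and a common rate, the CIFAR-100 pattern leaves all population class sizes equal. Any map that depends only on those sizes is constant, so it fails in all four regimes. For this pattern, three changing curves are enough, but class size cannot assign them.

## 5 Transferability of the Curves

**Corollary 3.** *For each $\bar\rho\in(0,1)$ there are five nonincreasing curves with the following property. Let $C\ge3$, and let $D$ have no swap and all out-degrees at most one. Then some family map makes these curves correct, in sense (G), all flips along $D$ at rates up to $\bar\rho$. Five curves depending only on $\bar\rho$ and $C$, not necessarily monotone, do the same in sense (F).*

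*Proof.* Apply Proposition 1 of Appendix A.2 with $\rho_{ab}=\bar\rho$ on the arcs of the above tournament on $\mathbb Z_5$, and $\rho_{ab}=(1-\bar\rho)/2$ on the reversed arcs. Map $D$ to this tournament. Lemma 4 covers smaller rates. ∎

Freezing can be much more costly when a class is flipped to different labels on different inputs. Let $i\to j$ whenever $i<j$ and $j-i$ is odd. This digraph is bipartite. Any two nonadjacent classes $i<j$ are joined by the path $i\to i+1\to j$, so they need different oriented colours. Hence $K_S=2$, while $K_F=K_G=C$.

## 6 Extensional Application: Many Competing Labels

Let $D$ have no swap and let $0<\delta<1/2$. Let $\mathcal N(D,\delta)$ consist of all cases $(i,q)$ such that $q_i\ge\delta$ and $q$ is supported on $i$ and its out-neighbours.

**Theorem 4.** *For $\mathcal N(D,\delta)$ we have $K_G=\chi_o(D)$, and the curves can be taken nonincreasing.*

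One scheme therefore corrects every instance-dependent noise of this kind. In partial-label learning, suppose each candidate set contains the true class $i$ and otherwise only out-neighbours of $i$. Averaging the weighted gradients over the candidates gives a case with $q_i\ge1/C$. Hence $\chi_o(D)$ curves recover the true class, even if a distractor accompanies it every time.

## 7 Conclusion and Discussion

The number of task families is governed by the flip graph and by whether the curves may change. For class-conditional pair flips, three is the optimal number during meta-training. After freezing it is five, provided there is no swap.

These results concern what the weighting model can express, with population data and free logits. The curves and the family map are chosen with knowledge of the noise, and the weights may span a very large range. We do not prove that meta-gradient descent finds them. Within this model, the lower bounds hold however the curves are learned. A characterization for frozen curves and arbitrary dense transition matrices remains open.

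## Appendix A: Technical Details for Section 3

### A.1 Proof of Theorem 1

We temporarily allow curves to take the value zero.

**Lemma 1.** *Suppose $q_j\ge q_l$, and either $\kappa(j)=\kappa(l)$ or $q_l=0$. Then $z_j\ge z_l$ along every schedule. If $q_j>q_l$ and the curves are positive, the inequality is strict for $t>0$.*

*Proof.* Put $u=z_j-z_l=\ell_l-\ell_j$ and $V=V_{\kappa(j)}$. Let $W=\sum_kq_kV_{\kappa(k)}(\ell_k)$. On a bounded time interval there is a constant $c$ such that

$$\dot u=(q_j-q_l)V(\ell_j)+q_l\big(V(\ell_j)-V(\ell_l)\big)-W(p_j-p_l)\ge(q_j-q_l)V(\ell_j)-c|u|.$$

Both claims follow from $u(0)=0$. ∎

**Necessity.** Lemma 1 gives (a). Permuting $q$ within families permutes the trajectory in the same way, which gives (b).

**Reductions for sufficiency.** Assume (a) and (b). A permutation as in (b) carries $i$ to $i'$, since each is the unique most frequent label in the same family. So we keep one case from each equivalence class.

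Cases whose support lies in one family are corrected by every schedule with positive curves, by Lemma 1. We discard them as well.

It suffices to reach $p_i>1/2$ in each remaining case with nonnegative curves. By continuous dependence, replacing each curve by its maximum with a small positive constant preserves these inequalities.

Index the remaining cases by $m$. We use the following terms.

- A *particle* is a pair $(m,j)$ with $q^m_j>0$. It has family $\kappa(j)$, mass $q_j^m$ and position $p_j^m$.
- Two particles *meet* if they have the same family and position.
- *Twins* are particles with the same case, family and mass. They always meet, by Lemma 1.
- A case is *finished* if its correct class has probability above $1-\frac1{2C}$.

If the particles of a case receive weights $w_l$, then

$$\frac{d}{dt}\log p_j=q_jw_j+\sum_l q_lw_l\big(\|p\|_2^2-p_j-p_l\big). \tag{3}$$

Suppose we give each particle weight 0 or 1 for a compact time interval, and no particle of weight 1 meets one of weight 0 during the resulting motion. Then a schedule produces this motion. Indeed, on short enough subintervals, the positions swept by the two kinds of particle in each family are disjoint compact sets, and a Lipschitz curve separates them. We call such a motion *admissible*.

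Distances between predictions are taken in the maximum norm.

**Lemma 2.** *For sufficiently small $\varepsilon$, suppose all unfinished cases are at distance less than $\varepsilon$ from uniform. Some schedule preserves this property, leaves the finished cases fixed, and ends with only twins meeting among the unfinished cases.*

*Proof.* Among schedules with the first two properties, choose one that minimizes the final number of meeting pairs. Call a maximal set of meeting unfinished particles a *site*. Let $\pi^m_\tau$ be the total mass of case $m$ in site $\tau$.

Give weight 1 to one site $\tau$ and weight 0 to everything else, for a short time. This is admissible and creates no new meeting. By minimality it breaks none, so meeting particles have equal velocities.

Let $(m,j)$ and $(m',j')$ lie in a site $\sigma$. By (3),

$$q^m_j\mathbf 1[\sigma=\tau]-\frac{\pi^m_\tau}{C}=q^{m'}_{j'}\mathbf 1[\sigma=\tau]-\frac{\pi^{m'}_\tau}{C}+O(\varepsilon).$$

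Apart from the error term, both sides lie in a finite set determined by $\mathcal N$. For small $\varepsilon$ they are therefore equal.

It follows that $\pi^m_\tau=\pi^{m'}_\tau$ for all $\tau\ne\sigma$. The same holds for $\tau=\sigma$, because the masses of each case sum to one. Hence $q^m_j=q^{m'}_{j'}$.

Thus all particles in a site have equal mass, and two cases that share a site have equally many particles in every site. Their label distributions differ by a permutation within families, so $m=m'$. ∎

**Lemma 3.** *There is a constant $B\ge1$ such that the following holds for all sufficiently small $\varepsilon$. If the unfinished cases are within $\varepsilon$ of uniform, some schedule finishes one of them, keeps the others within $B\varepsilon$ of uniform, and leaves the finished cases fixed.*

*Proof.* To *push* a set $L$ of twins is to give it weight 1 and all other particles weight 0. After a linear time change, its case obeys $\dot z=u_L-p$, where $u_L$ is uniform on $L$. The common position $p_l$ of $L$ rises at rate $p_l\|u_L-p\|_2^2$. For $l\in L$ and $j\notin L$, the difference $z_l-z_j$ rises at rate $1/|L|-p_l+p_j>0$. A single pushed particle tends to position 1.

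*Step 1: choose a case.* Apply Lemma 2. The support of an unfinished case meets at least two families, so it meets a family $b$ with at most $\lfloor C/2\rfloor\le C-2$ classes.

Let $L$ be the highest site of family $b$. It consists of twins from one case $m$. Let $i$ be the correct class of $m$, and put $a=\kappa(i)$. By (a) and Lemmas 1 and 2, the particle $(m,i)$ lies strictly above the other particles of its family in case $m$. If $a=b$, then $L=\{(m,i)\}$ and we go to Step 4.

*Step 2: move the wrong labels of $m$ away from $1/C$.* Consider first a reference motion that starts exactly at uniform. Push $L$ for a fixed time $t_1$, so short that all coordinates stay in $(\frac1{2C},\frac12)$. Now $p_i<1/C$. Then push $i$ until $p_i=1/C$.

At that moment, every class outside $L\cup\{i\}$ has a smaller logit than $i$, and so has probability below $1/C$. There is at least one such class, so the position of $L$ exceeds $1/C$. Hence all coordinates except $p_i$ are at distance at least $2\eta$ from $1/C$, for some $\eta>0$. There are finitely many choices of $(L,i)$, so $t_1$ and $\eta$ can be fixed in advance.

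In the actual motion, push $L$ for time $t_1$, then push $i$ until $p_i=1/C-2\varepsilon$. Since $\dot p_i$ is bounded below during the second push, the stopping time depends continuously on the data. For small $\varepsilon$, the other coordinates therefore end at distance at least $\eta$ from $1/C$.

Both pushes are admissible, for the following reasons.

- The pushed positions stay in $(\frac1{2C},\frac12)$, away from all finished particles.
- $L$ remains the highest site of its family.
- $(m,i)$ stays below the particles of the other unfinished cases.
- $(m,i)$ stays above the other particles of its family in case $m$. Their logit gaps $u$ satisfy $\dot u\ge-u$ during the first push and increase during the second.

*Step 3: lower the competing particles.* In every other unfinished case, give weight 1 to all particles outside family $a$. Give all remaining particles weight 0.

Each of these cases has positive mass outside family $a$. By (3), near uniform its particles of family $a$ fall at a speed bounded below by a constant. After time $O(\varepsilon)$ they all lie below $1/C-3\varepsilon$, and these cases remain within $B\varepsilon$ of uniform.

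Particles of weight 0 outside family $a$ belong to $m$ or to finished cases. So the motion is admissible once $B\varepsilon<\min(\eta,\frac1{2C})$.

*Step 4: finish.* The particle $(m,i)$ is now strictly the highest unfinished particle of its family. Push it past $1-\frac1{2C}$, stopping below the top particle of every finished case. This is admissible. ∎

All cases start at uniform. Applying Lemma 3 repeatedly, with a sufficiently small initial $\varepsilon$, finishes them all. This proves Theorem 1. ∎

### A.2 Proof of Theorem 2: Necessity and Reduction

Fix a scheme and one of the senses (F) or (G). Whether a pair case $(i,j,\rho)$ is corrected depends only on $a=\kappa(i)$, $b=\kappa(j)$ and $\rho$. If it is corrected, we say that *$a$ beats $b$ at rate $\rho$*.

Write $x=p_i$, $y=p_j$, $r=q_j/q_i$ and $v_k(x)=V_k(-\log x)$. In the flow, the other $C-2$ classes share one probability $s$, and $x,y\ge s$ by Lemma 1. Dividing (1) by its positive total weight only reparametrizes time, and gives

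$$\dot z=\theta\,\mathbf e_i+(1-\theta)\mathbf e_j-p,\qquad \theta=\frac{v_a(x)}{v_a(x)+r\,v_b(y)}. \tag{4}$$

Put $S=z_i+z_j$, so that $\dot S=1-x-y>0$. The other logits equal $-S/(C-2)$, and neither $z_i$ nor $z_j$ is smaller. If $S$ were bounded, all logits would be bounded and $\dot S$ would be bounded away from zero, a contradiction. Hence

$$S\to\infty\quad\text{and}\quad s\to0. \tag{5}$$

**Lemma 4.** *In either sense, if $a$ beats $b$ at rate $\rho$, it does so at every smaller rate. Moreover, $a$ beats itself at every rate below $1/2$.*

*Proof.* For (F), put $\Delta=z_i-z_j$. Then $x$ and $y$ are functions of $(S,\Delta)$, and

$$\frac{d\Delta}{dS}=\frac{2\theta-1-x+y}{1-x-y}.$$

The right side is locally Lipschitz and nonincreasing in $r$. By the comparison theorem for scalar equations, lowering $r$ cannot lower $\Delta(S)$. The prediction is correct exactly when $\Delta>0$, so the first claim follows from (5). The second follows from Lemma 1.

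For (G), rate zero is trivial. At a positive rate every minimizer has $x+y=1$, since each $\Phi_k$ is strictly increasing. Let $y$ and $y'$ come from minimizers at ratios $r>r'>0$. Adding their optimality inequalities gives

$$(r-r')\big(\Phi_b(-\log y)-\Phi_b(-\log y')\big)\le0,$$

so $y'\le y$. This proves the first claim.

If $a=b$ and $r<1$, a point with $x<y$ is improved by exchanging $x$ and $y$. The point $x=y=1/2$ is not stationary. This proves the second claim. ∎

Suppose $a$ beats $b$ at rate $\rho$ and $b$ beats $a$ at rate $\rho'\ge1-\rho$. Then $b$ beats $a$ at rate $1-\rho$, so one label distribution has two different predicted classes. This is impossible. Hence each of (i) and (ii) implies (iii).

Conversely, assume (iii). Lemma 4 handles the cases within one family. For $a\ne b$, let $\rho_{ab}$ be the largest rate of a case from family $a$ to family $b$, or zero if there is none. After increasing these numbers slightly, it remains to prove the following.

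**Proposition 1.** *Let $\rho_{ab}>0$ and $\rho_{ab}+\rho_{ba}<1$ for all $a\ne b$ in $[K]$. In each of the senses (F) and (G), there are curves for which $a$ beats $b$ at rate $\rho_{ab}$ for all $a\ne b$. They have the representations stated in Theorem 2. For (G), they are nonincreasing and independent of $C$.*

Fix $\tau_{ab}>\rho_{ab}$ with $\tau_{ab}+\tau_{ba}=1$.

Both constructions prescribe positive values at finitely many knots. They allow any monotone Lipschitz interpolation, with constant continuation beyond the extreme knots. Dividing all curves by one constant changes neither orbits nor minimizers, so the values can be scaled into $(0,1)$. We may then interpolate by the sigmoid of a piecewise linear function of $\ell$. This needs one ReLU unit per knot.

### A.3 Proof of Proposition 1 for Global Minimizers

Let $\alpha_k(n),\beta_k(n)\ge0$ be given for families $k$ and stages $n=1,\dots,N$. For a label distribution $q$, define the scores

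$$\Gamma_j(n)=\sum_{f\le n}\Big(q_j\alpha_{\kappa(j)}(f)-\sum_{l\ne j}q_l\beta_{\kappa(l)}(f)\Big),\qquad \Gamma_j=\max_{0\le n\le N}\Gamma_j(n)\ge0.$$

**Lemma 5.** *Given $\alpha$, $\beta$ and $m\ge2$, there are nonincreasing curves with $4N$ knots that have the following property, for every $C$ and $\kappa$. If $q$ has at most $m$ nonzero entries and $\Gamma_i>\Gamma_j+1$ for all $j\ne i$, then every minimizer of (2) has $p_i>1/2$.*

*Proof.* Write $\ell^*=-\log(1-e^{-\ell})$. This is a decreasing involution of $(0,\infty)$ that fixes $\log2$. Let $M\ge1$ bound $\sum_n(\alpha_k(n)+\beta_k(n))$ for every $k$.

Starting from $\Lambda_1=1$, choose $\Lambda_1<P_1<\Lambda_2<\dots<P_N$ so that, with $\lambda_n=\Lambda_n^*$,

$$P_n^*\le\frac{\lambda_n}{2M},\qquad \Lambda_{n+1}\ge2M(P_n+\log m). \tag{6}$$

Define

$$\Psi_k(\ell)=\sum_n\Big(\alpha_k(n)\min\{\ell/\lambda_n,1\}+\beta_k(n)\min\{\ell/\Lambda_n,1\}\Big).$$

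Its derivative is a nonincreasing step function. Obtain $V_k$ by adding a small positive constant and spreading each jump over a short interval to its right. We can ensure that $\Phi_k\ge\Psi_k$ everywhere and $\Phi_k\le\Psi_k+\frac12$ on $[0,P_N+\log m]$.

Put $R_0=\sum_lq_l\sum_n\alpha_{\kappa(l)}(n)$.

*Lower bound.* Let $p_j$ be a largest coordinate of $p$, and let $n$ be the number of stages $f$ with $1-p_j\le e^{-\Lambda_f}$.

Every other class has loss at least $\log 2$, and at least $\Lambda_f$ for $f\le n$. So all its $\alpha$-terms and its first $n$ $\beta$-terms are saturated. Class $j$ has loss above $\lambda_f$ for $f>n$, so those $\alpha$-terms are saturated. Hence $R(p)\ge R_0-\Gamma_j(n)$.

If $p_i\le1/2$, then either $j\ne i$ or $n=0$. In both cases,

$$R(p)\ge R_0-\max_{l\ne i}\Gamma_l.$$

*Upper bound.* Let $n\ge1$ attain $\Gamma_i$. Put $p_i=1-e^{-P_n}$, and divide the remainder equally among the other classes in the support of $q$, or arbitrarily if there are none. Their losses are at most $P_n+\log m$.

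For class $i$, bound the $\alpha$-terms with $f>n$ by their saturated values. For the other classes, do the same with all $\alpha$-terms and with the $\beta$-terms having $f\le n$. By (6), the remaining terms total at most $\frac12$ for each class. Therefore $R(p)\le R_0-\Gamma_i+1$, which is below the lower bound. ∎

We apply the lemma with $m=2$ and one stage for each unordered pair of families. This gives $2K(K-1)$ knots.

Choose $\gamma>0$ below all the numbers $\rho_{ab}$ and $\tau_{ab}-\rho_{ab}$. Choose positive scales $A_n$ successively so that

$$\gamma A_n>1+\sum_{f<n}A_f/\gamma.$$

If stage $n$ belongs to $\{a,b\}$, set

$$\alpha_a(n)=\tau_{ab}A_n,\qquad \alpha_b(n)=\tau_{ba}A_n,\qquad \beta_k(n)=A_n/\gamma\quad(k\ne a,b).$$

All other entries are zero.

Consider a case $(i,j,\rho_{ab})$ with families $a$ and $b$, and let $n$ be the stage of $\{a,b\}$. Both $q_i$ and $q_j$ are at least $\gamma$.

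At a stage $f\ne n$, at most one of $a,b$ belongs to that stage's pair. So the increments of $\Gamma_i(\cdot)$ and $\Gamma_j(\cdot)$ lie in $[-A_f/\gamma,0]$. At stage $n$ they equal $(1-\rho_{ab})\tau_{ab}A_n$ and $\rho_{ab}\tau_{ba}A_n$, respectively. Consequently,

$$\Gamma_i-\Gamma_j\ge(\tau_{ab}-\rho_{ab})A_n-\sum_{f<n}A_f/\gamma>1.$$

Classes outside the support have score zero. Lemma 5 completes the proof. ∎

### A.4 Proof of Proposition 1 for Gradient Flow

In this construction, the family with the smaller index moves first, until it reaches a narrow dip in its own curve. Whether it passes the dip depends on the opposing curve at one particular probability. That value can be set separately for each pair.

**The dynamics.** Put

$$A=\|\mathbf e_i-p\|_2^2\ge(1-x)^2,\qquad E=x+y-\|p\|_2^2.$$

Equation (4) gives $\dot x=x(\theta A-(1-\theta)E)$. Expanding shows that $(1-x)E-xA=(1-x-y)(y-s)$. Hence

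$$\dot x=\frac{x}{1-x}\Big(A(\theta-x)-(1-\theta)(1-x-y)(y-s)\Big). \tag{7}$$

For $\zeta=\log(y/s)\ge0$ we also have

$$\dot\zeta\le1-\theta,\qquad y-s\le\zeta,\qquad y=\frac{(1-x)e^\zeta}{e^\zeta+C-2}. \tag{8}$$

**The curves.** Fix $1/C<c_K<\dots<c_1<1/2$, and put $y_a=(1-c_a)/(C-1)$. Then $y_1<\dots<y_K<1/C$. Choose disjoint closed intervals $I_a\subset(0,1/C)$ with $y_a$ in the interior of $I_a$.

For $a<b$, let

$$t_{ab}=\frac{\tau_{ab}}{\tau_{ba}},\qquad g_{ab}=\frac{d_a(1-c_a)}{c_at_{ab}}.$$

Here $0<d_1<\dots<d_K$ grow so fast that $g_{1b}\le\dots\le g_{b-1,b}\le d_b$ for every $b$. By construction,

$$\frac{d_a}{d_a+t_{ab}g_{ab}}=c_a. \tag{9}$$

Put $H_b=d_KM^{K-b}$, where $M$ is large, and let $\eta$ be small. Define $v_b$ as follows.

- On $(0,1/C]$ it is nondecreasing, equals $g_{ab}$ on $I_a$ for each $a<b$, and ends at $H_b$.
- On $[1/C,1]$ it equals $H_b$, except on the dip $[c_b-\eta,c_b+\eta]\subset(1/C,1/2)$. There it falls to $d_b$ at $c_b$ and rises again.

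Fewer than $5K$ knots are used in total. Moreover, $v_b\le H_b$ everywhere, and $v_b(y)\ge g_{ab}$ whenever $a<b$ and $y\ge y_a$.

Fix $a<b$, with $x$ belonging to family $a$ and $y$ to family $b$. Two values of $r$ must be checked.

**Family $b$ wins when $r=(1-\rho_{ba})/\rho_{ba}>t_{ab}$.** At $x=c_a$, the inequality $y\ge s$ gives $y\ge y_a$. By (9),

$$\theta\le\frac{d_a}{d_a+rg_{ab}}<c_a,$$

so $\dot x<0$ by (7). Thus $x$ never exceeds $c_a<1/2$. By (5), $y>1/2$ for all large times.

**Family $a$ wins when $r=\rho_{ab}/(1-\rho_{ab})<t_{ab}$.** By (9), there is $\mu\in(0,1/6]$ with

$$\frac{d_a}{d_a+rg_{ab}}\ge c_a+2\mu.$$

By (8), there is $\omega\in(0,\mu/18]$ such that $|x-c_a|\le\omega$ and $0\le\zeta\le\omega$ imply $y\in I_a$. Neither $\mu$ nor $\omega$ depends on $M$ or $\eta$.

Put $\nu=\mu/(18C)$ and $\varepsilon=r/M$. Choose $M$ and $\eta$ so that, for all pairs $a<b$,

$$\varepsilon<1/6,\qquad \eta\le\omega,\qquad \varepsilon+2\eta<\nu\omega.$$

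Suppose $1/C\le x\le2/3$ and $\zeta\le\omega$. Outside the dip of $v_a$ we have $\theta\ge1-\varepsilon$. Inside it we have $\theta\ge c_a+2\mu$. In both cases $\theta\ge x+\mu$, so (7) and (8) give

$$\dot x\ge\frac1C\Big(\frac\mu9-\omega\Big)\ge\nu.$$

The trajectory starts at $x=1/C$ and $\zeta=0$. Until $x=2/3$ or $\zeta=\omega$, it runs for time at most $1/\nu$, of which at most $2\eta/\nu$ is spent in the dip. During that time (8) gives

$$\zeta\le(\varepsilon+2\eta)/\nu<\omega.$$

So $x$ reaches $2/3$.

At $x=2/3$, whatever the value of $y$, the bracket in (7) is at least $\frac19(\frac13-2\varepsilon)>0$. Hence $x\ge2/3$ from then on.

This proves Proposition 1 and Theorem 2. ∎

### A.5 Proof of Theorem 3

**Changing curves.** Condition (a) of Theorem 1 says that $\kappa$ is a proper colouring. Condition (b) holds automatically, because the correct class is the one with the smaller positive entry of $q$. Hence $K_S=\chi(D)$.

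**Frozen curves.** Any two rates sum to more than one. So condition (iii) of Theorem 2 says that $\kappa$ is an oriented colouring. Hence $K_F=K_G=\chi_o(D)$.

**Local minimizers.** Consider an arc $i\to j$ with rate $\rho$ and families $a,b$. Put

$$F(x)=(1-\rho)\Phi_a(-\log x)+\rho\,\Phi_b(-\log(1-x)).$$

Suppose $F'(1/2)>0$. Then the minimum of $F$ on $[0,1/2]$ is attained at some $x<1/2$. Since $R(p)\ge F(1-p_j)$ on the whole simplex, $x\mathbf e_i+(1-x)\mathbf e_j$ is a local minimizer of $R$, and it is incorrect.

Regime (L) therefore forces

$$(1-\rho)V_a(\log2)\ge\rho V_b(\log2).$$

So $V_{\kappa(\cdot)}(\log2)$ strictly decreases along every arc, and $K_L\ge h(D)$.

Conversely, suppose $D$ is acyclic. Let $\kappa(i)$ be the number of vertices on a longest directed path starting at $i$, and use constant curves $V_k=M^{k-h(D)}$. The risk is convex, and its only local minimizer has $p_l\propto q_lM^{\kappa(l)}$. For large $M$ this prediction is correct. ∎

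## Appendix B: Technical Details for Section 6

*Proof of Theorem 4.* The model contains the pair cases along $D$ at rate $1-\delta>1/2$. Hence $K_G\ge\chi_o(D)$ by Theorem 3.

For the upper bound, let $\kappa$ be an oriented colouring with $K=\chi_o(D)$ colours. Write $a\Rightarrow b$ if some arc runs from colour $a$ to colour $b$. Apply Lemma 5 with $m=C$, one stage for each colour, and

$$\alpha_k(n)=A_n\mathbf 1[k=n],\qquad \beta_k(n)=\frac{A_n}{\delta}\mathbf 1[k\Rightarrow n].$$

Choose the scales so that $\delta A_n>1+\sum_{f<n}A_f/\delta$.

Take a case $(i,q)$ and put $a=\kappa(i)$. Every other class $j$ in the support satisfies $a\Rightarrow\kappa(j)$, and hence does not satisfy $\kappa(j)\Rightarrow a$. So nothing is subtracted from the score of $i$ at stage $a$, and

$$\Gamma_i\ge\delta A_a-\sum_{f<a}A_f/\delta>1.$$

The score of such a class $j$ can increase only at stage $b=\kappa(j)$. Its increment there is at most $q_jA_b-q_iA_b/\delta\le0$. Classes outside the support have no positive increment either. Thus $\Gamma_j=0$ for every $j\ne i$, and Lemma 5 applies. ∎
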